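# From Posterior Sampling to Bayes-Optimal Design: The Exchange Rate Between Experiments and Posterior Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

Myopic posterior sampling chooses experiments by treating one posterior draw as the truth. We analyse the policy that takes $m$ draws, plans $n$ steps ahead as if the truth were one of them, and then repeats. For every Bayesian model and every bounded goal that can be attempted afresh, $N$ experiments of this policy match the Bayes-optimal $n$-step design up to an error whose leading term is
$$\frac{n\,\Psi_N}{N\log m},$$
where $\Psi_N$ is the maximum information gain. The penalty need not be observed or submodular. We prove that no policy which evaluates the goal at $m$ parameter values has a better worst-case guarantee, however far it looks ahead. For small errors, even the constant $1$ is optimal. Under squared error, the guarantee is multiplicative. Finally, a myopic rule attains error $O(\sqrt{n\Psi_N/N})$ on every terminal decision problem with independent outcomes. At fixed accuracy, lookahead therefore improves the worst-case budget by a factor of order $\log m$ at most.

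## 1 Introduction

Many experiments are valuable only for what they make possible later. A scientist studying a phase transition must first locate it, and the measurements that locate it may say nothing about the quantity she wants. The Bayes-optimal policy accounts for such dependencies, but it is defined by a dynamic program over all future posteriors. A probabilistic program usually offers something more modest, namely a finite number of posterior draws.

Kandasamy et al. [1] proposed a general framework for this kind of design of experiments (DOE). The user supplies a Bayesian model and a penalty, which may depend on the unknown parameter and is never observed. Their method, Myopic Posterior Sampling (MPS), optimises the next experiment for a single posterior draw. They ask for policies with lookahead that interpolate between MPS and a fully optimal design, and they suggest an extension to reinforcement learning (RL).

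We give such an interpolation and determine its worst-case performance. Deeper lookahead is not enough, because a planner holding one draw believes that it has nothing to learn. The relevant resource is the number of draws. A plan made for $m$ draws remains reliable until it has collected about $\log m$ nats of information. If it collects more, it may fail, but it has then used up part of the model's total information $\Psi_N$.

Our contributions are:

1. We bound the error of posterior sampling with $m$ draws against Bayes-optimal planning, for arbitrary priors, likelihoods and bounded penalties (Theorem 1). The number of available experiments enters only through its logarithm.
2. For estimation under squared error, we obtain a risk within a factor close to $1$ of the Bayes-optimal risk (Theorem 2).
3. We prove a matching lower bound for all policies with the same access to the goal, including those with unlimited computation (Theorem 3).
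4. We show that a myopic rule needs only $O(n\Psi_N)$ experiments at fixed accuracy, with no submodularity or noise assumption (Theorem 4).

**Related work:** Information-theoretic analyses of posterior sampling [2, 3] and its episodic version [4] rely on observed rewards. For target-set estimation, Cheng et al. [5] prove consistency under a structural condition and show that it can fail otherwise.

Planning on a sample of hypotheses is an established idea. The guarantees for Monte Carlo Bayesian RL [6] and DESPOT [7] depend on the size of the policy, which can be exponential in the horizon. Sparse sampling [8] uses exponentially many draws in the horizon. Bounds for meta-RL use regularisation [9] or a smooth, low-dimensional task distribution [10]. In DOE, policies are trained on prior draws [11] and periodically retrained on posterior draws [12]. Theorem 1 analyses this cycle of planning and resampling. It restricts neither the policy nor the prior, and it is informative with polynomially many draws.

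Guarantees for greedy design use adaptive submodularity [13, 14], depend on a noise or separation parameter [15, 16], or concern a particular model [17]. Theorem 4 analyses a form of query by committee [18]. Its comparison with a reference model is a Bayesian counterpart of the minimax arguments of Foster et al. [19]. Lemma 3 is a one-sided form of the subadditivity of Hellinger distance [20].

Two other ingredients are borrowed. Truncating a likelihood ratio is standard in soft covering [21] and importance sampling [22], and soft covering uniformly over exponentially many observation patterns appears in [23]. Lemma 2 is a standard robust-mean argument [24].

## 2 Set up and Method

A parameter $\theta_\star\in\Theta$ is drawn from a prior $\rho_\emptyset$. The set $\mathcal X$ of experiments is finite. After data $D$, experiment $x$ produces an outcome with density $p_\theta(y\mid x,D)$ with respect to a fixed $\sigma$-finite measure. Dependence on $D$ is allowed, so the model includes Markov decision processes and their partially observed versions. When the density does not depend on $D$, as in [1], we say that outcomes are *independent*. All spaces are standard Borel and all maps are measurable.

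The goal is given by a penalty $\lambda(\theta,D,a)\in[0,1]$. Here $a\in\mathcal A$ is a *report*, such as an estimate or a recommendation. The set $\mathcal A$ is finite except in Theorem 2. Taking $|\mathcal A|=1$ gives the penalties of [1].

**Example 1.** To estimate a quantity $\tau(\theta_\star)$, take $\lambda=\|\tau(\theta)-a\|^2$. To optimise a function $f_\theta$ with values in $[0,1]$, take $\lambda=\max_x f_\theta(x)-\max_t f_\theta(X_t)$.

**Notation:** We write $D_t$ for the first $t$ experiment–outcome pairs, $\uplus$ for concatenation, and $\rho_D$ for the posterior. A *plan* $\pi$ chooses $n$ experiments adaptively and then makes a report. Plans may be taken to be deterministic. For a distribution $\rho$ on $\Theta$, define
$$J(\rho,D,\pi)=\int \mathbb E_\theta^\pi\big[\lambda(\theta,D\uplus D',a)\big]\,\rho(d\theta),\qquad \mathrm{OPT}_n(D)=\inf_\pi J(\rho_D,D,\pi),$$
where $(D',a)$ is produced by running $\pi$ after $D$. The Bayes-optimal risk is $\mathrm{OPT}_n=\mathrm{OPT}_n(\emptyset)$. Finally, let
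$$L=n\log|\mathcal X|+\log|\mathcal A|.$$

### Design of Experiments via Several Posterior Draws

Algorithm 1 runs $R$ rounds and uses $N=Rn$ experiments.

> **Algorithm 1** (posterior sampling with $m$ draws and lookahead $n$)
>
> Set $D\leftarrow\emptyset$. For $r=1,\dots,R$:
> 1. Draw $\theta_1,\dots,\theta_m$ independently from $\rho_D$. Let $\hat\rho$ be their empirical distribution.
> 2. Choose any plan $\pi_r$ minimising $J(\hat\rho,D,\pi)$.
> 3. Run $\pi_r$, append its data to $D$, and record its report $a_r$.

With $m=n=|\mathcal A|=1$, this is MPS. With $R=1$ and $m\to\infty$, its risk tends to $\mathrm{OPT}_n$ whenever the information gain is finite. The algorithm has no exploration bonus or regulariser. On histories that are impossible under every draw, the plan may act arbitrarily.

For independent outcomes and penalties of the form $\lambda(\theta,a)$, we also study a rule with no lookahead. Let $H^2(p,p')=1-\int\sqrt{pp'}$.

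> **Algorithm 2** (myopic rule)
>
> For $t=1,\dots,N$, draw $m$ independent pairs $(\theta_i,\theta_i')$ from $\rho_{D_{t-1}}\otimes\rho_{D_{t-1}}$ and run
> $$X_t\in\arg\max_x\ \frac1m\sum_{i=1}^m H^2\big(p_{\theta_i}(\cdot\mid x),\,p_{\theta'_i}(\cdot\mid x)\big).$$
> Report a minimiser of the average penalty over $m$ draws from $\rho_{D_N}$.

**Computational considerations:** Step 2 of Algorithm 1 is a planning problem with $m$ scenarios, which is hard in general. Our results for this algorithm bound draws and experiments, not planning time. Any approximate planner may be used: an average optimisation error $\zeta$ adds $\zeta$ to the bounds in Theorem 1. Algorithm 2 needs only posterior draws, $Nm|\mathcal X|$ Hellinger distances and $m|\mathcal A|$ penalty values.

## 3 Examples

We describe three applications of the results in Section 4.

### 3.1 Active Learning and Posterior Estimation

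Let $\tau(\theta)$ be a parameter vector, a regression function or a transformed log density, bounded in a Hilbert space. The optimal risk is often small, so a multiplicative guarantee is the useful kind. For finite $\Theta$, Theorem 2 gives risk at most $(1+\epsilon)\mathrm{OPT}_n+3\delta$ using
$$N=O\!\left(n+\frac{n\log(|\Theta|/\delta)}{\epsilon\log m}\right)$$
experiments, for $\epsilon\le1$ and any $m$ above a fixed polynomial in $n$, $\log|\mathcal X|$ and $1/\delta$. Neither $\tau$ nor the likelihood needs to be smooth.

### 3.2 Optimisation and Combined Objectives

Average the two penalties in Example 1, with reports restricted to a finite set. Adding data never increases this penalty. Keep all $N$ observations and use the report from a uniformly random round. With independent outcomes, Theorem 1 compares the result with the best adaptive design for the combined goal.

### 3.3 Reinforcement Learning

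Let $\theta$ specify an environment, let each round be an episode, and let $\lambda$ be its normalised cost. The cost may be hidden from the agent. The case $R=1$ describes training an agent on $m$ sampled tasks and deploying it on a new one. Theorem 1 bounds its excess Bayes risk, with no direct dependence on the number of states or the size of the policy.

## 4 Theoretical Analysis

The benchmarks in [1] know $\theta_\star$. We first explain why a general theorem needs a different benchmark and more than one draw.

**Proposition 1.**

(a) There is a problem with zero information gain in which every policy has expected cumulative regret $N/2$ against a myopic policy that knows $\theta_\star$.

(b) Let $m\le n$ and $K\ge2$. There is a problem with $|\Theta|=K$ and $\mathrm{OPT}_n\le0.1$ in which, for a valid choice of minimisers, every round of Algorithm 1 has expected penalty at least $0.9\,(1-(N+1)/K)$.

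*Proof.* For (a), let $\theta_\star$ be uniform on $\mathcal X=\{0,1\}$, make the outcomes constant, and let the penalty at step $t$ be $\mathbf 1\{X_t\ne\theta_\star\}$.

For (b), let $\theta_\star$ be uniform on $\mathcal A=\{1,\dots,K\}$. Experiment $x\ge1$ reveals whether $\theta_\star=x$, and experiment $0$ reveals $\theta_\star$. A round costs $0.1$ if it uses experiment $0$, plus $0.9$ if its report is wrong. Testing the draws one at a time has penalty zero under $\hat\rho$. A policy using only these tests guesses $\theta_\star$ in any given round with probability at most $(N+1)/K$. ∎

Example (a) satisfies the episodic condition of [1], so Theorem 1 of that preprint needs a further assumption linking penalties to outcomes. Its proof applies Pinsker's inequality to a function that depends on $\theta_\star$ as well as on the outcome. We use $\mathrm{OPT}_n$, the best risk attainable in $n$ experiments without knowing $\theta_\star$.

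Our first bound needs no structural condition. To compare all rounds with the same number $\mathrm{OPT}_n$, we ask that earlier rounds do little harm.

**Condition 1 (Fresh start).** Given $\theta$, the likelihood in each round is the same as in the first and does not depend on earlier rounds. Moreover, for some $\beta\ge0$,
$$\lambda(\theta,D\uplus D',a)\le\lambda(\theta,D',a)+\beta$$
whenever $|D'|=n$ and $|D|$ is a multiple of $n$.

With independent outcomes, this covers three cases analogous to the conditions of [1].

- **Episodic penalties.** The penalty depends only on $\theta$, the latest round and the report. Then $\beta=0$.
- **Bounded memory.** The penalty averages the last $n$ per-step penalties, each in $[0,1]$ and determined by $\theta$ and the last $H$ pairs. Then $\beta=H/n$.
- **Monotone penalties.** Adding data at either end never increases the penalty. Then $\beta=0$.

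Let $p_\theta(D)$ be the product of the likelihood factors of $D$. Define the information density and the maximum information gain by
$$\iota_N=\log\frac{p_{\theta_\star}(D_N)}{\int p_\theta(D_N)\,\rho_\emptyset(d\theta)},\qquad \Psi_N=\sup\mathbb E\,\iota_N=\sup I(\theta_\star;D_N),$$
where the suprema are over adaptive policies. Let $\Psi_N(\delta)$ be the least nonnegative number such that $\mathbb P(\iota_N>\Psi_N(\delta))\le\delta$ under every policy.

**Example 2.** For finite $\Theta$, we have $\iota_N\le-\log\rho_\emptyset(\theta_\star)$. Hence $\Psi_N\le\log|\Theta|$ and $\Psi_N(\delta)\le\log(|\Theta|/\delta)$. With Gaussian noise on a bounded domain in $\mathbb R^d$, $\Psi_N$ is $O(d\log N)$ for a Gaussian linear model and $O((\log N)^{d+1})$ for a Gaussian process with RBF kernel [25].

**Theorem 1.** For every prior, likelihood and penalty, and every $s>0$, Algorithm 1 satisfies
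$$\frac1R\sum_{r=1}^R\mathbb E\Big[\lambda(\theta_\star,D_{rn},a_r)-\mathrm{OPT}_n(D_{(r-1)n})\Big]\le\frac{n\Psi_N}{Ns}+\sqrt{\frac{2e^sL}{sm}}.\tag{1}$$
Under Condition 1, for every $m\ge2$ and $\eta\in(0,1)$,
$$\frac1R\sum_{r=1}^R\mathbb E\,\lambda(\theta_\star,D_{rn},a_r)\le\mathrm{OPT}_n+\beta+\frac{n\Psi_N}{(1-\eta)N\log m}+m^{-\eta/2}\sqrt{\frac{2L}{(1-\eta)\log m}}.\tag{2}$$

For $\eta=1/2$, the last term is $O(\epsilon)$ once $m\ge L^2/\epsilon^4$. The error beyond $\beta$ is then $O(\epsilon)$ as soon as
$$\frac Nn\ge\frac{\Psi_N}{\epsilon\log m}.$$
Thus, at a fixed information gain, squaring the number of draws halves the number of rounds. When $\log m\ge\Psi_n/\epsilon$, one round suffices and no extra experiments are needed.

For estimation, combining the reports gives a relative error bound.

**Theorem 2.** Let $\mathcal A$ be the closed ball of radius $1/2$ about the origin of a separable Hilbert space. Let $\tau:\Theta\to\mathcal A$ and $\lambda=\|\tau(\theta)-a\|^2$, and assume Condition 1. For $m\ge2$ and $\delta\in(0,1)$, put
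$$b=\left\lfloor\frac{4\Psi_N(\delta)+8\log(1/\delta)}{\log m}\right\rfloor,$$
and suppose $R\ge4b$. Run Algorithm 1. Among all sets of $R-b$ rounds, choose one whose reports have the least empirical variance, and let $\hat a$ be their mean. Then
$$\mathbb E\|\tau(\theta_\star)-\hat a\|^2\le\Big(1+\frac{12b}{R}\Big)\Big(\mathrm{OPT}_n+\frac{4\big(1+\sqrt{n\log|\mathcal X|}\big)}{m^{1/4}}\Big)+2\delta .$$

We next show that no other use of the draws improves on (2). Call a policy *$m$-query* if it learns about the penalty only by requesting the function $\lambda(\theta,\cdot)$ at no more than $m$ values of $\theta$. It may choose these values adaptively. It knows the prior and likelihood exactly and has unlimited computation. This class includes nested simulation to any depth, provided that the total number of evaluated parameters is at most $m$.

**Theorem 3.** Fix $\eta\in(0,1)$ and integers $m\ge2$, $d\ge1$ and $N\ge n\ge1$. There is a finite model with independent outcomes,
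$$\Psi_N\le(d+2)\log(2m^{1+2\eta}),\qquad \log|\mathcal X|+\log|\mathcal A|=O(\eta^{-1}d\log m),$$
that has the following property. For every $m$-query policy making $N$ experiments, there is a penalty $\lambda(\theta,a)\in\{0,1\}$ for which its report satisfies
$$\mathbb E\,\lambda(\theta_\star,a)-\mathrm{OPT}_n\ \ge\ 1-e^{-(1-\eta)dn/N}-e^{-\eta^2d/2}-\frac4m.\tag{3}$$

To compare the bounds, run Algorithm 1 with $\lfloor m/R\rfloor$ draws per round and return a random round's report. This is an $m$-query policy. First let $m\to\infty$, then let $d,R\to\infty$ with $d/R\to\epsilon$, and finally let $\eta\to0$. The excess risk allowed by (2) tends to $\epsilon$, while (3) tends to $1-e^{-\epsilon}$. Their ratio tends to $1$ as $\epsilon\to0$. Hence the coefficient of $n\Psi_N/(N\log m)$ cannot be made smaller than $1$.

Our last result shows how much is possible without planning.

**Theorem 4.** Suppose that outcomes are independent and the penalty has the form $\lambda(\theta,a)$. For every $n$, the report of Algorithm 2 satisfies
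$$\mathbb E\,\lambda(\theta_\star,a)\le\mathrm{OPT}_n+\sqrt{\frac{16n\Psi_N}{N}+\frac{8n\log|\mathcal X|}{m}}+\sqrt{\frac{\log|\mathcal A|}{2m}}.$$

Algorithm 2 chooses its experiments without consulting the penalty, so one dataset serves all such goals. At fixed accuracy, it needs a budget ratio $N/n$ of order $\Psi_N$. By Theorem 3, every $m$-query policy needs a ratio of order $\Psi_N/\log m$ in the worst case.

## 5 Conclusion

Increasing the number of posterior draws, together with the lookahead, leads from MPS to Bayes-optimal design. The worst-case error along this path is governed by $n\Psi_N/(N\log m)$, and planning directly on the draws attains the optimal leading term. The result allows unobserved penalties and general sequential environments.

We have not determined the computational cost of this guarantee. Algorithm 2 is efficient, but its bound lacks the factor $\log m$ and has a worse dependence on accuracy. How much of the gap can be closed with limited planning time remains open.

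## References

[1] K. Kandasamy, W. Neiswanger, R. Zhang, A. Krishnamurthy, J. Schneider, B. Póczos. Myopic Bayesian design of experiments via posterior sampling and probabilistic programming. arXiv:1805.09964, 2018.

[2] W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.

[3] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

[4] I. Osband, D. Russo, B. Van Roy. (More) efficient reinforcement learning via posterior sampling. *NIPS*, 2013.

[5] C. X. Cheng, R. Astudillo, T. Desautels, Y. Yue. Practical Bayesian algorithm execution via posterior sampling. *NeurIPS*, 2024.

[6] Y. Wang, K. S. Won, D. Hsu, W. S. Lee. Monte Carlo Bayesian reinforcement learning. *ICML*, 2012.

[7] A. Somani, N. Ye, D. Hsu, W. S. Lee. DESPOT: Online POMDP planning with regularization. *NIPS*, 2013.

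[8] M. Kearns, Y. Mansour, A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

[9] A. Tamar, D. Soudry, E. Zisselman. Regularization guarantees generalization in Bayesian reinforcement learning through algorithmic stability. *AAAI*, 2022.

[10] Z. Rimon, A. Tamar, G. Adler. Meta reinforcement learning with finite training tasks: a density estimation approach. *NeurIPS*, 2022.

[11] A. Foster, D. R. Ivanova, I. Malik, T. Rainforth. Deep adaptive design: Amortizing sequential Bayesian experimental design. *ICML*, 2021.

[12] M. Hedman, D. R. Ivanova, C. Guan, T. Rainforth. Step-DAD: Semi-amortized policy-based Bayesian experimental design. *ICML*, 2025.

[13] D. Golovin, A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 2011.

[14] D. Golovin, A. Krause, D. Ray. Near-optimal Bayesian active learning with noisy observations. *NIPS*, 2010.

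[15] Y. Chen, S. H. Hassani, A. Karbasi, A. Krause. Sequential information maximization: When is greedy near-optimal? *COLT*, 2015.

[16] K. Gan, S. Jia, A. Li. Greedy approximation algorithms for active sequential hypothesis testing. arXiv:2103.04250, 2021.

[17] S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.

[18] H. S. Seung, M. Opper, H. Sompolinsky. Query by committee. *COLT*, 1992.

[19] D. J. Foster, N. Golowich, Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.

[20] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*, 2009.

[21] T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

[22] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.

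[23] Z. Goldfeld, P. Cuff, H. H. Permuter. Semantic-security capacity for wiretap channels of type II. *IEEE Trans. Inf. Theory*, 2016.

[24] J. Steinhardt, M. Charikar, G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

[25] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

[26] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## Appendix A. Some Ancillary Material

We use the bounded differences inequality in the following form [26]. If changing any one of $m$ independent inputs changes $G$ by at most $c$, then $\mathbb Ee^{u(G-\mathbb EG)}\le e^{u^2mc^2/8}$ for all $u>0$.

The first lemma contro a measure chosen after seeing a random sample.

**Lemma 1.** Let $S$ be random. Let $Q_0$ and $Q_S$ be probability measures with $Q_S\le e^LQ_0$, where $Q_0$ does not depend on $S$. Suppose that $\mathbb E_S\,e^{uG_S(\omega)}\le e^{u\mu+u^2v/2}$ for every $\omega$ and $u>0$. Then
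$$\mathbb E_S\int G_S\,dQ_S\le\mu+\sqrt{2vL}.$$

*Proof.* By Jensen's inequality and Fubini's theorem, the left side is at most
$$\frac1u\log\mathbb E_S\int e^{uG_S}\,dQ_S\le\frac1u\log\Big(e^L\int\mathbb E_S\,e^{uG_S}\,dQ_0\Big)\le\frac Lu+\mu+\frac{uv}2.$$
Take the infimum over $u$. ∎

The second lemma combines estimates when a few are unreliable.

**Lemma 2.** Let $a_1,\dots,a_R$ lie in a Hilbert space, and let $\alpha=b/R\le1/4$. Let $S$ be a set of $R-b$ indices with least empirical variance, and let $\mu_S$ be its mean. For every point $v$ and every set $T$ of $R-b$ indices,
$$\|\mu_S-v\|^2\le\frac{1+12\alpha}{R}\sum_{r\in T}\|a_r-v\|^2.$$

*Proof.* Write $\sigma_S^2\le\sigma_T^2$ for the empirical variances. Deleting a fraction $u$ of a set with variance $\sigma^2$ moves its mean by at most $\sigma\sqrt{u/(1-u)}$, because the between-group variance is at most $\sigma^2$.

The intersection $S\cap T$ omits at most $b$ points from either set. Comparing both means with its mean gives
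$$\|\mu_S-\mu_T\|\le2\sigma_T\sqrt{\alpha/(1-2\alpha)}.$$
The triangle and Cauchy–Schwarz inequalities now yield
$$\|\mu_S-v\|^2\le\frac{1+2\alpha}{1-2\alpha}\big(\|\mu_T-v\|^2+\sigma_T^2\big)=\frac{1+2\alpha}{(1-2\alpha)(1-\alpha)}\cdot\frac1R\sum_{r\in T}\|a_r-v\|^2.$$
The coefficient is convex in $\alpha$, equals $1$ at $0$, and equals $4$ at $1/4$. It is therefore at most $1+12\alpha$. ∎

The third lemma compares two sequential models along paths generated by just one of them.

**Lemma 3.** Let $P$ and $Q$ be the laws of a plan's data and report when outcomes have densities $p(\cdot\mid x)$ and $q(\cdot\mid x)$. Put $h(x)=H^2(p(\cdot\mid x),q(\cdot\mid x))$. For every function $g$ with values in $[0,1]$,
$$\mathbb E_Pg\ge\mathbb E_Qg-\sqrt{8\,\mathbb E_Q\sum_{t=1}^nh(X_t)}.$$

*Proof.* Work under $Q$. Let $\xi_t=\sqrt{p(Y_t\mid X_t)/q(Y_t\mid X_t)}$ and $W_t=\prod_{i\le t}\xi_i$. Given the past, $\xi_t$ has mean $1-h(X_t)$ and second moment at most $1$.

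Let $F(u)=(1-u)_+^2$. For $0\le u\le1$, taking conditional expectations gives
$$\mathbb EF(u\xi_t)\le\mathbb E(1-u\xi_t)^2\le F(u)+2h(X_t).$$
For $u>1$, the same final bound follows from $F(u\xi_t)\le(1-\xi_t)^2$. Summing over $t$ gives $\mathbb E_QF(W_n)\le2\,\mathbb E_Q\sum_th(X_t)$. Finally,
$$\mathbb E_Qg-\mathbb E_Pg\le\mathbb E_Q(1-W_n^2)_+\le2\,\mathbb E_Q(1-W_n)_+\le2\sqrt{\mathbb E_QF(W_n)}.\qquad∎$$

## Appendix B. Proofs

### B.1 Notation and Set up

Fix the data $D$ at the start of a round and write $\rho=\rho_D$. Given $D$, the algorithm's past and present draws are independent of $\theta_\star$. Conditioning on them therefore leaves the posterior equal to $\rho$.

For a continuation $z=(x_1,y_1,\dots,x_n,y_n)$, let $p_\theta(z\mid D)$ be the product of its likelihood factors. Define
$$\bar p(z)=\int p_\theta(z\mid D)\,\rho(d\theta),\qquad w(\theta,z)=\frac{p_\theta(z\mid D)}{\bar p(z)}.$$
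Set $w=0$ when $\bar p(z)\in\{0,\infty\}$. The ratio $w$ does not depend on the plan, and $\int w\,d\rho\le1$.

Let $Q^\pi$ be the marginal law of $\omega=(z,a)$ when $\theta\sim\rho$ and plan $\pi$ is run. Its density is $\bar p(z)$ on sequences consistent with $\pi$, and zero elsewhere. The joint law of $(\theta,\omega)$ has density $w$ with respect to $\rho\otimes Q^\pi$.

If experiments and reports are instead chosen uniformly, the marginal law $Q_0$ has density $e^{-L}\bar p(z)$. Consequently,
$$Q^\pi\le e^LQ_0\qquad\text{for every plan }\pi.\tag{4}$$
For the law of $z$ alone, the same holds with $L_0=n\log|\mathcal X|$ in place of $L$. This domination replaces a union bound over plans, of which there may be infinitely many.

We record three further facts. First, $J(\hat\rho,D,\pi)$ is unbiased for each fixed plan. Its minimiser $\hat\pi$ therefore satisfies
$$\mathbb E\big[J(\hat\rho,D,\hat\pi)\mid D\big]\le\mathrm{OPT}_n(D).\tag{5}$$

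Second, let $w_r$ be the value of $w$ at $\theta_\star$ and the actual data of round $r$. By Bayes' rule these ratios telescope:
$$\sum_{r=1}^R\log w_r=\iota_N.\tag{6}$$
Since $\mathbb E\,w_r^{-1}\le1$, each term has an integrable negative part.

Third, under Condition 1,
$$\mathbb E\,\mathrm{OPT}_n(D)\le\mathrm{OPT}_n+\beta.\tag{7}$$
To see this, run any plan for the empty history while ignoring $D$. Its expected penalty at each $\theta$ increases by at most $\beta$. Average over $D$, use $\mathbb E\rho_D=\rho_\emptyset$, and take the infimum over plans.

### B.2 Proof of Theorem 1

Let $I(\pi)$ be the mutual information between $\theta\sim\rho$ and the data collected by $\pi$. The next lemma shows that a plan can overfit the draws substantially only by being informative under the true posterior.

**Lemma 4.** For every $s>0$ and every plan $\hat\pi$ chosen as a function of the $m$ draws,
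$$\mathbb E\big[J(\rho,D,\hat\pi)-J(\hat\rho,D,\hat\pi)\big]\le\frac{\mathbb E\,I(\hat\pi)}s+\sqrt{\frac{2e^sL}{sm}},$$
where the expectations are over the draws.

*Proof.* Put $M=(e^s-1)/s$, and define
$$Z(\theta,\omega)=\min\{w(\theta,z),M\}\,\lambda(\theta,D\uplus z,a),$$
$$G(\omega)=\int Z(\theta,\omega)\,\rho(d\theta)-\frac1m\sum_{i=1}^mZ(\theta_i,\omega).$$
Because $0\le\lambda\le1$, every plan satisfies
$$J(\rho,D,\pi)\le\iint Z\,d\rho\,dQ^\pi+\iint(w-M)_+\,d\rho\,dQ^\pi,$$
$$J(\hat\rho,D,\pi)\ge\int\frac1m\sum_{i=1}^mZ(\theta_i,\omega)\,dQ^\pi.$$
Subtracting gives
$$J(\rho,D,\pi)-J(\hat\rho,D,\pi)\le\int G\,dQ^\pi+\iint(w-M)_+\,d\rho\,dQ^\pi.\tag{8}$$

For the last term, let $\phi(w)=w\log w-w+1\ge0$. The maximum of $sw-\phi(w)$ is attained at $w=e^s$ and equals $e^s-1=sM$. Hence $(w-M)_+\le\phi(w)/s$. Since $\iint\phi(w)\,d\rho\,dQ^\pi=I(\pi)$, the last term of (8) is at most $I(\pi)/s$.

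For the first term, fix $\omega$. We have $Z\ge0$ and $\int Z^2d\rho\le M\int w\,d\rho\le M$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$, together with independence of the draws, gives
$$\mathbb E\,e^{uG(\omega)}\le\exp\!\Big(\frac{u^2M}{2m}\Big)\qquad(u>0).$$
By (4) and Lemma 1, $\mathbb E\int G\,dQ^{\hat\pi}\le\sqrt{2ML/m}$. Finally, $M\le e^s/s$. ∎

***Proof of Theorem 1.*** Given the past and the draws, the expected penalty of round $r$ is $J(\rho,D,\pi_r)$, and the expectation of $\log w_r$ is $I(\pi_r)$. Lemma 4 and (5) imply
$$\mathbb E\big[\lambda(\theta_\star,D_{rn},a_r)-\mathrm{OPT}_n(D_{(r-1)n})\big]\le\frac{\mathbb E\log w_r}s+\sqrt{\frac{2e^sL}{sm}}.$$
By (6), $\sum_r\mathbb E\log w_r\le\Psi_N$. Averaging over the rounds proves (1). For (2), apply (7) and take $s=(1-\eta)\log m$. ∎

### B.3 Proof of Theorem 2

Let $M=4m^{1/4}$. Call round $r$ *good* if $w_r\le M$, and let $B$ be the number of other rounds. The algorithm need not know which rounds are good.

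**The loss in good rounds.** Fix the data before round $r$. Put $\tilde w=w\,\mathbf 1\{w\le M\}$ and
$$G(z)=\sup_{a\in\mathcal A}\int\tilde w(\theta,z)\,\|\tau(\theta)-a\|^2\,(\rho-\hat\rho)(d\theta).$$
Expand the square and use $\|a\|\le1/2$. Then
$$G(z)\le\Big|\int\tilde w\|\tau\|^2\,d(\rho-\hat\rho)\Big|+\Big\|\int\tilde w\tau\,d(\rho-\hat\rho)\Big\|+\frac14\Big|\int\tilde w\,d(\rho-\hat\rho)\Big|.$$
The three integrands have norms at most $M/4$, $M/2$ and $M$. The variance bound for an empirical mean therefore gives $\mathbb EG(z)\le M/\sqrt m$.

Changing one draw changes $G(z)$ by at most $M/m$. The bounded differences inequality and Lemma 1, applied to the law of $z$, give
$$\mathbb E\int G\,dQ^{\pi_r}\le\frac M{\sqrt m}+M\sqrt{\frac{L_0}{2m}}\le\varepsilon_m,\qquad\varepsilon_m:=\frac{4(1+\sqrt{L_0})}{m^{1/4}}.$$
Given the past and the draws, the expectation of $\mathbf 1\{w_r\le M\}\|\tau(\theta_\star)-a_r\|^2$ is at most $J(\hat\rho,D,\pi_r)+\int G\,dQ^{\pi_r}$. The penalty does not depend on the data, so (7) holds with $\beta=0$. Together with (5), this yields
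$$\mathbb E\big[\mathbf 1\{w_r\le M\}\,\|\tau(\theta_\star)-a_r\|^2\big]\le\mathrm{OPT}_n+\varepsilon_m.\tag{9}$$

**The number of other rounds.** Condition on $\theta_\star$, the past and the plan $\pi$. Almost surely, the round's data have density $w$ with respect to $Q^\pi$. Let $u$ be the conditional probability that $w_r>M$, and put $c=\sqrt M/2=m^{1/8}$. By Cauchy–Schwarz,
$$\mathbb E\big[w_r^{-1/2}c^{\mathbf 1\{w_r>M\}}\big]=\int_{w\le M}\sqrt w\,dQ^\pi+c\int_{w>M}\sqrt w\,dQ^\pi\le\sqrt{1-u}+\frac u2\le1.$$
Iterating and using (6), we get $\mathbb E[c^Be^{-\iota_N/2}]\le1$. By Markov's inequality, with probability at least $1-\delta$,
$$B\le\frac{4\iota_N+8\log(1/\delta)}{\log m}.$$
Hence $\mathbb P(B>b)\le2\delta$.

**Combining the reports.** On the event $B\le b$, apply Lemma 2 with $v=\tau(\theta_\star)$ and any set $T$ of $R-b$ good rounds. Outside this event, the squared error is at most $1$. Taking expectations and using (9) proves the theorem. ∎

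### B.4 Proof of Theorem 3

We construct a goal that one hidden experiment can settle, and show that $m$ evaluations cannot distinguish it from a random goal.

**The model.** Let $j=\lceil1/\eta\rceil+1$. Choose a power of two $q$ with $m^{1+2\eta}\le q<2m^{1+2\eta}$. Let $\Theta$ be the field with $q^{d+2}$ elements, with the uniform prior. Let $\mathcal X$ be the set of polynomials over this field of degree less than $j$.

Fix a map $\kappa:\Theta\to\{1,\dots,q\}$ with fibres of equal size. Call $c_x(\theta)=\kappa(x(\theta))$ the *cell* of $\theta$ under $x$. By polynomial interpolation, any $j$ distinct parameters have independent uniform cells when $x$ is uniform.

Experiment $x$ returns $c_x(\theta_\star)$ with probability $\gamma=\min\{1,(1-\eta)d/N\}$. Otherwise it returns a blank, independently of everything else. Take $|\mathcal A|=m^{j+2}$. The stated size bounds hold, since $\Psi_N\le\log|\Theta|$ and $|\mathcal X|=|\Theta|^j$.

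**Two random goals.** A goal assigns a set $\Gamma(\theta)\subseteq\mathcal A$ of acceptable reports to each parameter. Its penalty is $\mathbf 1\{a\notin\Gamma(\theta)\}$, and a query reveals $\Gamma(\theta)$.

- Under the *null* law, each report belongs to each $\Gamma(\theta)$ independently with probability $1/m$.
- Under the *planted* law, start with a null goal. Draw a uniform $x^\star\in\mathcal X$ and independent uniform reports $a^1,\dots,a^q$. Add $a^{c_{x^\star}(\theta)}$ to every $\Gamma(\theta)$.

For a planted goal, repeating $x^\star$ gives an acceptable report unless every outcome is blank. Thus
$$\mathrm{OPT}_n\le(1-\gamma)^n\le e^{-(1-\eta)dn/N}.\tag{10}$$

Fix an $m$-query policy. We may assume that it never repeats a query.

**Success under the null law.** The number of nonblank outcomes is binomial with mean at most $(1-\eta)d$. By the Chernoff bound, it exceeds $d$ with probability at most
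$$\exp\big(d[\eta+\log(1-\eta)]\big)\le e^{-\eta^2d/2}.$$

Now fix the goal, the policy's internal randomness, and a pattern of blanks with at most $d$ nonblank positions. All of these are independent of $\theta_\star$. The policy's query list is determined by at most $d$ symbols from $\{1,\dots,q\}$. The union of all possible lists has at most $mq^d$ elements, so it contains $\theta_\star$ with probability at most $m/q^2\le1/m$.

If $\theta_\star$ is not queried, the report is acceptable with conditional probability $1/m$. Therefore
$$\mathbb P_{\rm null}(\text{success})\le e^{-\eta^2d/2}+\frac2m.\tag{11}$$

**Crowded cells.** After the report, add a query at $\theta_\star$ if it has not been queried. There are now at most $m+1$ queries, and their answers determine success. Draw an independent uniform $x^\star$ under the null law too. Under either law, *halt* just before a query that would be the $j$th in one cell of $x^\star$.

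Under the null law, the full query list is independent of $x^\star$. Hence
$$\mathbb P_{\rm null}(\text{halt})\le\binom{m+1}{j}q^{-(j-1)}\le m^{1-2\eta(j-1)}\le\frac1m.\tag{12}$$

**Comparing the laws.** Until halting, the answers can be generated from $m+1$ independent tapes, each holding $j-1$ subsets of $\mathcal A$. Assign an unused tape to a cell when it is first queried, and answer its queries with successive entries. Under both laws, the halted process is the same function of the tapes and of other variables whose law does not change.

A planted tape has the law of a null tape conditioned on a uniformly chosen report belonging to all its entries. Its likelihood ratio with respect to a null tape is
$$\frac{m^{j-1}}{|\mathcal A|}\sum_{a\in\mathcal A}\mathbf 1\{a\text{ belongs to all }j-1\text{ entries}\}.$$
Under the null law, this ratio has variance $(m^{j-1}-1)/|\mathcal A|\le m^{-3}$. KL divergence is at most $\chi^2$ divergence, so the total KL divergence of the tapes is at most $(m+1)m^{-3}\le2m^{-2}$. Pinsker's inequality bounds the total variation distance between the halted processes by $1/m$.

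Apply this to the event that the process halts or succeeds. By (11) and (12),
$$\mathbb P_{\rm planted}(\text{success})\le e^{-\eta^2d/2}+\frac4m.$$
Some fixed planted goal has success probability at most this average. Combining this with (10) proves (3). ∎

### B.5 Proof of Theorem 4

Fix the current data $D$. Let $\theta,\theta'$ be independent draws from $\rho_D$. Define
$$q_x=\mathbb E_\theta\,p_\theta(\cdot\mid x),\qquad g_x=\mathbb E_\theta\sqrt{p_\theta(\cdot\mid x)},$$
$$h_D(x)=\mathbb E\,H^2\big(p_\theta(\cdot\mid x),p_{\theta'}(\cdot\mid x)\big)=1-\int g_x^2.$$
Let $I_D(x)$ be the information gain of experiment $x$ under $\rho_D$. We claim that
$$\mathbb E_\theta H^2\big(p_\theta(\cdot\mid x),q_x\big)\le h_D(x)\le I_D(x).\tag{13}$$
The left side equals $1-\int g_x\sqrt{q_x}$, so the first inequality follows from $g_x\le\sqrt{q_x}$. For the second, the Cauchy–Schwarz and Jensen inequalities give
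$$\int g_x^2\ge\Big(\int g_x\sqrt{q_x}\Big)^2\ge e^{-I_D(x)}\ge1-I_D(x).$$

**Comparison with any plan.** Let $U(D)=\min_a\int\lambda(\theta,a)\,\rho_D(d\theta)$ be the risk of reporting immediately. Feed a plan artificial outcomes drawn from the fixed densities $q_x$. Its experiments and report are then independent of $\theta$, so its expected penalty is at least $U(D)$.

Apply Lemma 3 for each $\theta$ and average. Since the artificial path is independent of $\theta$, Jensen's inequality and (13) give
$$U(D)\le\mathrm{OPT}_n(D)+\sqrt{8n\max_xh_D(x)}.\tag{14}$$

**Sampling error.** Let $\hat h(x)$ be the empirical score in Algorithm 2, and let $X$ be its maximiser. The inequality $e^v\le1+2v$ on $[0,1]$ gives
$$\mathbb E\exp\big(m[\hat h(x)-2h_D(x)]\big)\le1.$$
Thus $\mathbb E\max_x[\hat h(x)-2h_D(x)]\le\log|\mathcal X|/m$. Using (13),
$$\max_xh_D(x)\le\mathbb E\,\hat h(X)\le2\,\mathbb E\,I_D(X)+\frac{\log|\mathcal X|}m.$$
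By the chain rule for mutual information,
$$\frac1N\sum_{t=0}^{N-1}\mathbb E\max_xh_{D_t}(x)\le\frac{2\Psi_N}N+\frac{\log|\mathcal X|}m.\tag{15}$$

**Conclusion.** Additional data can always be ignored. Hence $\mathbb EU(D_N)\le\mathbb EU(D_t)$ and $\mathbb E\,\mathrm{OPT}_n(D_t)\le\mathrm{OPT}_n$ for every $t\le N$. Average (14) over $t=0,\dots,N-1$ and apply Jensen's inequality and (15):
$$\mathbb EU(D_N)\le\mathrm{OPT}_n+\sqrt{\frac{16n\Psi_N}N+\frac{8n\log|\mathcal X|}m}.$$

Given $D_N$, the minimum empirical penalty in the final step has expectation at most $U(D_N)$. Apply Lemma 1 with $Q_0$ uniform on $\mathcal A$, $Q_S$ concentrated on the chosen report, and $v=1/(4m)$ from the bounded differences inequality. The report's posterior risk exceeds its empirical penalty by at most $\sqrt{\log|\mathcal A|/(2m)}$ in expectation. This proves the theorem. ∎
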